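# Minimax Regret for Federated Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated bandits, $V$ agents on a graph of diameter $D$ choose among $K$ arms. Each agent sees only its local loss and is judged by the network's average loss. Near-optimal algorithms redraw every agent's arm in every round. We determine what is achievable when each agent pays for each change of arm. If local losses differ by at most $h$, then for unit switching cost, every connected graph with $V\ge2$, and $T\ge D^2+2(1+K/V)$, the minimax individual regret is

$$\widetilde\Theta\Big(\sqrt{(1+K/V+h^2D)\,T}+(h^2K/V)^{1/3}\,T^{2/3}\Big).$$

Thus the $T^{2/3}$ barrier for a single agent disappears when two agents share their losses, although both pay for all exploration and all switches. Heterogeneity restores the barrier, and a larger population lowers it again. Our algorithm does not know $h$, handles any switching cost, and also has polylogarithmic regret in stochastically constrained environments.

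## 1 Introduction

In the federated bandit problem, agents must learn which arm is best on average while each observes a biased version of it. FedFTRL (Anonymous) and the reduction of Qiu et al. (2026) attain adversarial regret of order $\sqrt{KT/V}$ plus a network term. Identical agents cannot improve on $\sqrt{KT/V}$, so heterogeneity appears to have no statistical cost.

These guarantees rely on drawing a fresh arm for every agent in every round, which averages out the local biases. That is often impractical. In the education example that motivates FedFTRL, it could change a student's teaching method at every lesson. We therefore charge each agent $\lambda\ge0$ per switch.

For one agent and $\lambda=1$, the minimax regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ (Dekel et al., 2014). The standard upper bound holds each arm for $\tau$ rounds (Arora et al., 2012). Applied to a federated algorithm, even on a complete graph, this gives $\sqrt{\tau(1+K/V)T}+T/\tau$. That bound is of order at least $T^{2/3}$, however numerous or similar the agents are.

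We show that federation does better. Let $h\in[0,1]$ bound the difference between any two agents' losses, and put

$$A=(1+\lambda)(1+K/V)+h^2D,\qquad B=\lambda h^2K/V. \tag{1}$$

| Setting | Source | Individual regret |
|---|---|---|
| Adversarial, $V=1$, $\lambda=1$ | Dekel et al. (2014) | $\widetilde\Theta(K^{1/3}T^{2/3})$ |
| Adversarial, $\lambda=0$ | FedFTRL | $\widetilde O(\sqrt{(K/V+\gamma^{-1}+D)T})$ |
| Adversarial, $\lambda=0$ | Qiu et al. (2026) | $\widetilde O(\sqrt{(K/V+\gamma^{-1/2})T})$ |
| Adversarial, any $\lambda$ | **Theorem 1** | $\widetilde O(\sqrt{AT}+B^{1/3}T^{2/3}+A+D)$ |
| Adversarial, any $\lambda$ | **Theorem 2** | $\widetilde\Omega(\sqrt{AT}+B^{1/3}T^{2/3})$ |
| Gap $\Delta$, any $\lambda$ | **Theorem 1** | $\widetilde O(A/\Delta+B/\Delta^2+D)$ |
| Gap $\Delta$, any $\lambda$ | **Theorem 2** | $\widetilde\Omega(\min\{\Delta T,B/\Delta^2\})$ |

*Table 1: Regret including switching costs. Here $\gamma$ is the spectral gap of the gossip matrix. Our results are for $V\ge2$ and do not restrict the messages.*

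Our contributions are the following.

- We determine the minimax regret up to logarithmic factors, jointly in $K,V,T,\lambda,h$ and the graph, for all but short horizons.
- With identical losses, two agents already make unit switching costs free. With arbitrary losses, the $T^{2/3}$ term keeps decreasing after $V$ passes $K$, and it falls to $\sqrt T$ at $V\approx K\sqrt T$.
- One algorithm, FedShift, attains these rates without knowing $h$ and also has a best-of-both-worlds guarantee. Even at $\lambda=0$, it reduces the network term to $h\sqrt{DT}+D$.

## 2 Related Work

**Federated bandits.** Yi & Vojnović (2023) introduced the adversarial problem and the lower-bound argument that we use for the network term. FedFTRL treats network latency as feedback delay and uses a hybrid regularizer, and we follow it in both respects. Qiu et al. (2026) handle latency by alternating two learners, a device of Weinberger & Ordentlich (2002) that we also use. The case $h=0$ is the cooperative problem of Cesa-Bianchi et al. (2019) and Bar-On & Mansour (2019). None of these works charges for switching.

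**Switching costs.** Our $T^{2/3}$ lower bound uses the multiscale random walk of Dekel et al. (2014). Gan (2026) settles the logarithmic factor for one agent, and Cesa-Bianchi et al. (2026) treat feedback graphs. Cheng et al. (2023) study extra observations that do not require a switch.

The closest work is Shi et al. (2022). They report $\sqrt T$ regret for one learner who plays several distinct arms per round against the best fixed set, using differences of simultaneous observations. Their model has no individual regrets, heterogeneity or network.

**Best-of-both-worlds.** Rouyer et al. (2021) and Amir et al. (2022) treat one agent with switching costs. The latter show that $1/\Delta^2$ is the right dependence on the gap in stochastically constrained environments. Our self-bounding step follows Wei & Luo (2018), and the entropy plus log-barrier regularizer is from Bubeck et al. (2018).

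Leaving an arm with probability proportional to its loss recalls the shrinking dartboard of Geulen et al. (2010). Bubeck et al. (2019) use a related one-round bias to cancel a variance term. We cancel the variance of long sums, at three time scales, using biased or delayed signals.

## 3 Preliminaries

Let $V,K,T\ge2$. The agents are the vertices of a connected graph of diameter $D$. An oblivious adversary fixes local losses $\ell_{v,t}\in[0,1]^K$. In round $t$, agent $v$ plays $k_{v,t}$, observes $\ell_{v,t}(k_{v,t})$, and exchanges arbitrary messages with its neighbors. An observation from round $t$ can therefore be used by everyone in round $t+D$.

The agents share a random seed. Distributing it during the first $D$ rounds would add at most $D+\lambda$ to the regret.

Write $\bar\ell_t=\frac1V\sum_v\ell_{v,t}$ and $k_{v,0}=0$, so the first choice counts as a switch. The individual regret is

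$$R_T(v)=\mathbb E\sum_{t=1}^T\Big(\bar\ell_t(k_{v,t})+\lambda\,\mathbb I\{k_{v,t}\ne k_{v,t-1}\}\Big)-\min_k\mathbb E\sum_{t=1}^T\bar\ell_t(k).$$

Let $k^*$ attain the minimum. Put $h_t(k)=\max_{u,v}|\ell_{u,t}(k)-\ell_{v,t}(k)|$. The losses have *heterogeneity at most $h$* if $h_t(k)\le h$ for all $t,k$. The value $h=1$ imposes no restriction.

The *adversarial regime* makes no further assumption. In the *stochastically constrained regime with gap $\Delta>0$*, the losses may be random, are independent of the agents' randomness, and satisfy

$$\mathbb E[\bar\ell_t(k)-\bar\ell_t(k^*)\mid\text{all losses before round }t]\ge\Delta\quad\text{for all }t\text{ and }k\ne k^*.$$

This includes i.i.d. losses with agent-dependent means and a unique best arm.

**Notations.** The letters $C,c$ denote positive absolute constants that may change between lines. The vector $\mathbf e_k$ is the $k$-th basis vector. For a distribution $x$ on arms, $\mathrm{Cov}_x(f,f')$ is the covariance of $f(k)$ and $f'(k)$ under $k\sim x$, and $\|f\|_x^2=\mathrm{Cov}_x(f,f)$.

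## 4 Algorithm

Let $d$ be the least power of two with $d\ge D$, and set

$$\Lambda=\log(KT),\qquad \kappa=K\Lambda/V,\qquad a=(1+\lambda)(1+\kappa).$$

FedShift runs follow-the-regularized-leader (FTRL) on the set $\Omega$ of distributions with $x(k)\ge1/(KT)$ for all $k$. The regularizer and the function that sets its scale are

$$\psi(x)=\sum_k x(k)\log x(k)-\frac1K\sum_k\log x(k),$$

$$\Phi(S,Q)=\sqrt{aS}+\sqrt{(d+\kappa)Q}+(\lambda\kappa SQ)^{1/3}.$$

The statistic $S$ measures how long the agents have been undecided. The statistic $Q$ estimates the heterogeneity they have met.

> **Algorithm 1: FedShift**
>
> Set $S_1=a+d$ and $Q_1=Q_2=d$. Relay all arms and observations through the graph. For blocks $b=1,2,\dots$:
>
> 1. Put $\Phi_b=\Phi(S_b,Q_b)$ and $\rho_b=2304\,\Phi_b$. Let $\tau_b$ be the least of $1,2,4,\dots$ that is at least $\lambda S_b/\Phi_b$. Put $n_b=\max\{\tau_b,d\}$.
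> 2. If fewer than $n_b$ rounds remain, play arm 1 until the end.
> 3. Compute $x_b=\arg\min_{x\in\Omega}\big\{\langle x,\hat L_{b-2}+\hat L_{b-4}+\cdots\rangle+\rho_b\psi(x)\big\}$.
> 4. With the shared seed, choose uniformly among Measure, Local$(\tau_b,1152\kappa/\rho_b)$, Local$(d,384/\rho_b)$ and Global$(32/\rho_b)$. Run this mode for $n_b$ rounds.
> 5. Put $s_b=n_b\big(2-\langle x_b,x_b\rangle-\langle x_b,x_{b-1}\rangle\big)$, where $x_0=x_1$. Set $S_{b+1}=S_b+s_b$ and $Q_{b+2}=Q_{b+1}+\hat q_b$.

In describing the modes we drop the index $b$. The *$m$-cells* are the consecutive intervals of length $m$ that partition the block. The outputs $z$, $\hat L$ and $\hat q$ are zero unless set below. All random draws are fresh.

**Measure.** In each $\tau$-cell $I$, each agent $u$ independently draws $i_{u,I}\sim x$ and holds it. Let $Y_{u,I}$ be its total observed loss in $I$. With agent indices taken modulo $V$, define

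$$z=\frac2V\sum_I\sum_u(Y_{u,I}-Y_{u+1,I})(\mathbf e_{i_{u,I}}-\mathbf e_{i_{u+1,I}}),\qquad w(k)=\rho\Big(x(k)+\frac1K\Big). \tag{2}$$

If $|z(k)|\le w(k)/4$ for all $k$, set $\hat L(k)=z(k)/x(k)$.

**Local$(m,\theta)$.** Draw common independent arms $i,j\sim x$. Everyone plays $i$ by default. In each $m$-cell, draw a uniform round $t$ and an independent round $r$. With probability $1/2$, $r$ is the cell's last round, and otherwise it is uniform in the cell. If $t<r$, agent $v$ plays $j$ in rounds $t+1,\dots,r$ with probability $\theta m\,\ell_{v,t}(i)$.

**Global$(\theta)$.** Draw common independent arms $i,j\sim x$ and a common uniform round $t$ of the block. Everyone plays $i$ by default. With probability $\theta n\,\bar\ell_t(i)$, everyone plays $j$ in all $d$-cells that come at least two cells after the one containing $t$. Set $\hat q=4n(1-x(i))h_t(i)^2$.

Lemma 3 shows that these probabilities are at most one. The parameters of block $b$ depend only on the randomness of blocks $1,\dots,b-2$. Since $n_{b-1}\ge D$, every agent can compute them in time. The skipped cell in Global likewise gives everyone time to learn $\bar\ell_t(i)$.

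### 4.1 Intuition behind the paired estimator

An agent that holds one arm cannot tell a good arm from a period in which all its losses are low. Subtracting another agent's simultaneous loss removes this confusion, up to heterogeneity.

Two costs remain. Holding an arm for $\tau$ rounds can make the estimator's variance of order $\tau^2$, and the distribution $x$ becomes stale during a block. With our regularizer, both costs are multiples of $\|L_I\|_x^2$, where $L_I=\sum_{t\in I}\bar\ell_t$ and $I$ is a cell or the block.

### 4.2 Intuition behind the shifts

These costs are large only when differences between arms persist, and persistence can be exploited. Suppose an agent moves from $i\sim x$ to $j\sim x$ for the rest of $I$, at rate $\theta\bar\ell_t(i)$. Its expected loss falls by

$$\theta\sum_{t<r}\mathrm{Cov}_x(\bar\ell_t,\bar\ell_r)=\frac\theta2\Big(\|L_I\|_x^2-\sum_{t\in I}\|\bar\ell_t\|_x^2\Big).$$

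This cancels a cost quadratic in $|I|$ at a price linear in $|I|$. Local uses a biased signal that is available at once. Global uses the exact signal after a delay.

**Theorem 1.** *Suppose the heterogeneity is at most $h$. FedShift, which knows neither $h$ nor the regime, guarantees for every agent $v$ that*

$$R_T(v)\le C\Lambda^2\big(\sqrt{AT}+B^{1/3}T^{2/3}+A+D\big).$$

*In the stochastically constrained regime it also guarantees*

$$R_T(v)\le C\Lambda^4\big(A/\Delta+B/\Delta^2+D\big).$$

**Theorem 2.** *Fix any connected graph, any $h\in[0,1]$ and any algorithm.*

*(i) If $T\ge\max\{D,(1+\lambda)(1+K/V)\}$, some loss sequence of heterogeneity at most $h$ has*

$$\max_vR_T(v)\ge c\Big(\sqrt{AT}+\frac{B^{1/3}T^{2/3}}{\log(VT)}\Big).$$

*(ii) If $0<\Delta\le1/8$, some stochastically constrained instance with gap $\Delta$ and heterogeneity at most $h$ has*

$$\max_vR_T(v)\ge c\min\Big\{\Delta T,\ \frac{B}{\Delta^2\log^3(VT)}\Big\}.$$

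**Remark 1.** If $T\ge D^2+(1+\lambda)(1+K/V)$, then $A+D\le2\sqrt{AT}$. The minimax regret is then $\widetilde\Theta(\sqrt{AT}+B^{1/3}T^{2/3})$.

## 5 A Sketch of the Proof of Theorem 1

We state two lemmas, proved in Sections 9 and 10, and deduce the theorem from them.

Let $\mathbb E_b$ condition on the loss sequence and on all blocks before $b$. Let $L_b$ be the sum of $\bar\ell_t$ over block $b$. Let $J_{v,b}$ be the sum of $\bar\ell_t(k_{v,t})$ over that block, plus $\lambda$ times the number of switches of $v$ between rounds of the block. Put

$$q_b=\sum_{t\in\text{block }b}\sum_kx_b(k)(1-x_b(k))h_t(k)^2 .$$

Then $\mathbb E_b\hat q_b=q_b\le h^2s_b$. The key lemma says that the shifts pay for the stability term of FTRL.

**Lemma 1.** *For every agent $v$ and every played block $b$,*

$$\mathbb E_b\Big[J_{v,b}-\langle x_b,L_b\rangle+\sum_k\frac{z_b(k)^2}{w_b(k)}\Big]\le C\Big(\frac a{\Phi_b}+\frac\lambda{\tau_b}\Big)s_b+C\,\frac{\kappa\tau_b+d}{\Phi_b}\,q_b .$$

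Summing over blocks gives a bound in terms of $\bar s=\mathbb E\sum_bs_b$.

**Lemma 2.** *For a deterministic or random loss sequence of heterogeneity at most $h$,*

$$R_T(v)\le C\Lambda\Big(\Lambda A+D+\sqrt{\Lambda A\,\bar s}+(\Lambda B)^{1/3}\bar s^{\,2/3}\Big).$$

### 5.1 Adversarial bound

Since $s_b\le2n_b$, we have $\bar s\le2T$. Lemma 2 gives the first claim.

### 5.2 Stochastic bound

Put $\epsilon_b=1-x_b(k^*)$. Then $s_b\le n_b(3\epsilon_b+\epsilon_{b-1})$. Lemma 3 gives $n_b\le8n_{b-1}$, so $\bar s\le12\,\mathbb E\sum_bn_b\epsilon_b$.

The Measure mode alone makes agent $v$ play a suboptimal arm in $\frac14\mathbb E\sum_bn_b\epsilon_b$ rounds in expectation. Its arm depends only on earlier losses and independent randomness, so each such round costs at least $\Delta$ in expectation. Hence $\bar s\le48R_T(v)/\Delta$.

Substitute this into Lemma 2. One of the four resulting terms is at least $R_T(v)/4$, and solving in each case gives

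$$R_T(v)\le C\big(\Lambda^2A+\Lambda D+\Lambda^3A/\Delta+\Lambda^4B/\Delta^2\big).$$

Since $\Delta\le1\le\Lambda$, the second claim follows.

## 6 Conclusion

With two or more agents, the $T^{2/3}$ cost of switching comes entirely from heterogeneity. Its coefficient is $(\lambda h^2K/V)^{1/3}$, up to logarithmic factors.

Three questions remain. We have not optimized the logarithmic factors. FedShift relays observations, whereas Qiu et al. use only gossip. Finally, the term $B/\Delta^2$ is necessary for stochastically constrained losses, but we have not determined the best simultaneous guarantee for i.i.d. losses.

## 7 Notations

Within a fixed block we drop the index $b$, condition as in $\mathbb E_b$, and write $\|\cdot\|=\|\cdot\|_x$. Define

$$g=1-\langle x,x\rangle,\qquad q(t)=\sum_kx(k)(1-x(k))h_t(k)^2,$$

$$q_I=\sum_{t\in I}q(t),\qquad \mathcal V_m=\sum_{m\text{-cells }I}\|L_I\|^2 .$$

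For independent $i,j\sim x$, we have $\Pr(i\ne j)=g$ and $\|f\|^2=\frac12\mathbb E(f(i)-f(j))^2$. Also $|\ell_{v,t}(k)-\bar\ell_t(k)|\le h_t(k)$. Consequently

$$\|\bar\ell_t\|^2\le g/2,\qquad\|\ell_{v,t}-\bar\ell_t\|^2\le2q(t),\qquad ng\le s. \tag{3}$$

## 8 Auxiliary Lemmas

**Lemma 3 (parameters).** *In every block:*

1. *$\lambda\le a\le\Phi$, $\ d\le\Phi$, $\ n\le2\Phi$ and $\kappa\tau\le2\Phi$.*
2. *$a/\Phi+\lambda/\tau\le2\Phi/S$ and $(\kappa\tau+d)Q\le3\Phi^2$.*
3. *$s_b\le4S_b$ and $n_{b+1}\le8n_b$.*

*Proof.* We have $S\ge a+d$ and $Q\ge d$, so $\Phi\ge\max\{a,d\}$. By definition $\tau\le\max\{1,2\lambda S/\Phi\}$. Since $(1+\kappa)\lambda S\le aS\le\Phi^2$, this gives $(1+\kappa)\tau\le2\Phi$ and proves part 1.

Part 2 follows from the same bound on $\tau$, together with $\tau\ge\lambda S/\Phi$, $aS\le\Phi^2$, $(d+\kappa)Q\le\Phi^2$ and $\lambda\kappa SQ\le\Phi^3$.

Finally, $\lambda\le\Phi$ gives $n\le2S$, so $s\le2n\le4S$. Thus $S_{b+1}\le5S_b$, while $\Phi_{b+1}\ge\Phi_b$. Hence $\tau_{b+1}\le8\tau_b$. ∎

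**Lemma 4 (FTRL).** *For every $y\in\Omega$,*

$$\sum_b\langle x_b-y,\hat L_b\rangle\le2\Lambda\max_b\rho_b+\sum_b\sum_k\frac{z_b(k)^2}{w_b(k)}.$$

*Proof.* Consider the blocks of one parity and renumber them $1,\dots,N$. On $\Omega$ we have $0\le\psi\le\Lambda$. Let $G_b=\langle\cdot,\sum_{b'<b}\hat L_{b'}\rangle+\rho_b\psi$, with $\rho_{N+1}=\rho_N$, and let $D_\psi$ be the Bregman divergence. Since $\rho_b$ is nondecreasing and $x_b$ minimizes $G_b$, every $x\in\Omega$ satisfies

$$G_{b+1}(x)\ge G_b(x_b)+\rho_bD_\psi(x,x_b)+\langle x,\hat L_b\rangle.$$

Write $x(k)=x_b(k)(1+\delta_k)$. Then

$$D_\psi(x,x_b)=\sum_k\Big(x_b(k)\big[(1+\delta_k)\log(1+\delta_k)-\delta_k\big]+\tfrac1K\big[\delta_k-\log(1+\delta_k)\big]\Big).$$

Both square brackets are at least $\frac14\min\{\delta_k^2,|\delta_k|\}$. Moreover, whenever $|\zeta|\le w/4$,

$$|\delta\zeta|-\tfrac w4\min\{\delta^2,|\delta|\}\le\zeta^2/w.$$

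Apply this with $\zeta=x_b(k)\hat L_b(k)$, which equals $z_b(k)$ or $0$ and satisfies the condition by construction. We get

$$\min_\Omega G_{b+1}\ge\min_\Omega G_b+\langle x_b,\hat L_b\rangle-\sum_kz_b(k)^2/w_b(k).$$

Sum over $b$, using $\min G_1\ge0$ and $\min G_{N+1}\le G_{N+1}(y)$. Then add the two parities. ∎

**Lemma 5 (Measure).** *Conditionally on the Measure mode,*

$$\mathbb E\Big[J_v-\langle x,L\rangle+\sum_k\frac{z(k)^2}{w(k)}\Big]\le\frac{\lambda ng}\tau+\frac{16}\rho\|L\|^2+\frac{144\kappa}\rho(\mathcal V_\tau+\tau q).$$

*Averaging over all four modes, $\langle x-y,L\rangle\le\mathbb E_b\langle x-y,\hat L\rangle+n/T$ for every $y\in\Omega$.*

*Proof.* The expected loss is $\langle x,L\rangle$, and the expected number of switches inside the block is at most $ng/\tau$.

*Mean.* Let $\xi_{u,I}$ be the summand in (2), and put $L_{u,I}=\sum_{t\in I}\ell_{u,t}$. Since $V\ge2$, its two arms are independent, so

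$$\mathbb E\,\xi_{u,I}(k)=x(k)\big(L_{u,I}(k)+L_{u+1,I}(k)-\langle x,L_{u,I}+L_{u+1,I}\rangle\big).$$

Summing over $u$ and $I$ gives

$$\mathbb E\,z(k)=4x(k)\big(L(k)-\langle x,L\rangle\big). \tag{4}$$

*Variance.* Call the two arms $i,j$. Then $\sum_k\xi_{u,I}(k)^2=2\,\mathbb I\{i\ne j\}(Y_{u,I}-Y_{u+1,I})^2$. By Cauchy–Schwarz,

$$(Y_{u,I}-Y_{u+1,I})^2\le3(L_I(i)-L_I(j))^2+3\tau\sum_{t\in I}\big(h_t(i)^2+h_t(j)^2\big).$$

Therefore $\mathbb E\sum_k\xi_{u,I}(k)^2\le12(\|L_I\|^2+\tau q_I)$. Each summand is independent of all but at most two others. Hence

$$\sum_k\mathrm{Var}\,z(k)\le\frac4{V^2}\cdot3\cdot12V(\mathcal V_\tau+\tau q)=\frac{144}V(\mathcal V_\tau+\tau q).$$

Use $w(k)\ge\rho x(k)$ for the squared means and $w(k)\ge\rho/K$ for the variances. Since $K/V\le\kappa$, the first claim follows.

*Discarded estimates.* Let $N_k$ count the draws of arm $k$ in the block. It is binomial with mean $\mu_k=Vnx(k)/\tau$, and $|z(k)|\le4\tau N_k/V\le4n$. Since $\mathbb Ee^{N_k}\le e^{2\mu_k}$, we have $N_k\le2\mu_k+4\Lambda$ for all $k$, except with probability at most $K(KT)^{-4}$. On that event, Lemma 3 gives

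$$|z(k)|\le8nx(k)+16\kappa\tau/K\le w(k)/4,$$

so the estimate is kept.

Measure has probability $1/4$, so (4) gives $\mathbb E_b\langle x-y,z/x\rangle=\langle x-y,L\rangle$. Replacing $z/x$ by $\hat L$ changes the left side by at most $8nKT\cdot K(KT)^{-4}\le n/T$. ∎

**Lemma 6 (Local).** *Conditionally on Local$(m,\theta)$,*

$$\mathbb E[J_v-\langle x,L\rangle]\le\theta\Big(-\tfrac18\mathcal V_m+\big(\tfrac14+2\lambda\big)ng+12mq\Big).$$

*Proof.* Playing $i$ throughout has expected loss $\langle x,L\rangle$. Fix a cell $I$ and put $P_t=\sum_{t'\in I,\,t'\le t}\bar\ell_{t'}$. For any vector $f$,

$$\mathbb E\big[\ell_{v,t}(i)(f(j)-f(i))\big]=-\mathrm{Cov}_x(\ell_{v,t},f).$$

So the possible shift in $I$ lowers the expected loss by $\theta\Gamma$, where

$$\Gamma=\mathbb E_r\sum_{t\in I,\,t\le r}\mathrm{Cov}_x(\ell_{v,t},P_r-P_t).$$

Put $M=\mathbb E_r\|P_r\|^2$. The law of $r$ gives

$$M\ge\tfrac12\|L_I\|^2,\qquad \frac1m\sum_{t\in I}\|P_t\|^2\le2M. \tag{5}$$

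Split $\ell_{v,t}=\bar\ell_t+\varepsilon_t$. By expanding the square and using (3), the contribution of $\bar\ell_t$ to $\Gamma$ is

$$\tfrac12\,\mathbb E_r\Big[\|P_r\|^2-\sum_{t\in I,\,t\le r}\|\bar\ell_t\|^2\Big]\ge\frac M2-\frac{mg}4.$$

The contribution of $\varepsilon_t$ has absolute value at most

$$\mathbb E_r\sum_{t\in I}\|\varepsilon_t\|\big(\|P_r\|+\|P_t\|\big)\le\sum_{t\in I}\Big(6m\|\varepsilon_t\|^2+\frac{M+\|P_t\|^2}{12m}\Big)\le12mq_I+\frac M4.$$

Here we used $\alpha\beta\le3m\alpha^2+\beta^2/(12m)$, then (3) and (5). It follows that $\Gamma\ge\frac18\|L_I\|^2-mg/4-12mq_I$.

A shift to a different arm occurs in $I$ with probability at most $\theta mg$ and causes at most two switches. Summing over the cells proves the claim. ∎

**Lemma 7 (Global).** *Conditionally on Global$(\theta)$,*

$$\mathbb E[J_v-\langle x,L\rangle]\le\theta\Big(-\tfrac12\|L\|^2+\tfrac32\mathcal V_d+\lambda ng\Big).$$

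*Proof.* Let $I_1,I_2,\dots$ be the $d$-cells. As in Lemma 6, the shift lowers the expected loss by $\theta$ times

$$\sum_{p'\ge p+2}\mathrm{Cov}_x(L_{I_p},L_{I_{p'}})=\tfrac12\|L\|^2-\tfrac12\mathcal V_d-\sum_p\mathrm{Cov}_x(L_{I_p},L_{I_{p+1}}).$$

The last sum is at most $\mathcal V_d$. There is at most one switch, and it has probability at most $\theta ng$. ∎

## 9 Proof of Lemma 1

We average Lemmas 5–7 over the four modes. After multiplication by $\rho$, their quadratic terms are as follows.

| Mode | Quadratic terms |
|---|---|
| Measure | $16\lVert L\rVert^2+144\kappa\mathcal V_\tau$ |
| Local$(\tau,1152\kappa/\rho)$ | $-144\kappa\mathcal V_\tau$ |
| Global$(32/\rho)$ | $-16\lVert L\rVert^2+48\mathcal V_d$ |
| Local$(d,384/\rho)$ | $-48\mathcal V_d$ |

These sum to zero. The remaining terms total at most

$$C\Big(\frac{(1+\lambda)(1+\kappa)\,ng}\rho+\frac{\lambda ng}\tau+\frac{(\kappa\tau+d)\,q}\rho\Big).$$

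Now use $ng\le s$ and $\rho\ge\Phi$. ∎

## 10 Proof of Lemma 2

Put $S_*=a+d+\sum_bs_b$, $Q_*=d+\sum_b\hat q_b$ and $\Phi_*=\Phi(S_*,Q_*)$. Then $\Phi_*\ge\Phi_b$ for every $b$, including the index at which the algorithm stops.

*Costs outside the blocks.* By Lemma 3, the first switch and the final stretch in step 2 cost at most $C\Phi_*$.

For the boundary between blocks $b-1$ and $b$, condition on the losses and on blocks $1,\dots,b-2$. This fixes $x_{b-1}$, $x_b$ and whether both blocks are played. The agent's last arm in block $b-1$ is one of at most two specified draws from $x_{b-1}$. Its first arm in block $b$ is a fresh draw from $x_b$. So it switches with probability at most

$$2(1-\langle x_b,x_{b-1}\rangle)\le2s_b/\tau_b.$$

*Combining the bounds.* Take $y=(1-\frac1T)\mathbf e_{k^*}+\frac1{KT}\mathbf 1\in\Omega$. Its total loss exceeds that of $k^*$ by at most one. Decompose

$$J_{v,b}-\langle y,L_b\rangle=\big(J_{v,b}-\langle x_b,L_b\rangle\big)+\langle x_b-y,L_b\rangle.$$

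Apply the second claim of Lemma 5, then Lemma 4, then Lemma 1. Whether a block is played is known before it starts, so the conditional expectations may be summed. Using $q_b=\mathbb E_b\hat q_b$, we obtain

$$R_T(v)\le C\,\mathbb E\Big[\Lambda\Phi_*+\sum_b\Big(\frac a{\Phi_b}+\frac\lambda{\tau_b}\Big)s_b+\sum_b\frac{\kappa\tau_b+d}{\Phi_b}\,\hat q_b\Big].$$

*Telescoping.* By parts 2 and 3 of Lemma 3, the first summand is at most

$$2\Phi_bs_b/S_b\le6\Phi_*\log(S_{b+1}/S_b).$$

Since $\hat q_b\le4n_b\le8\Phi_b$ and $\kappa\tau_b+d\le3\Phi_b$, the second is at most

$$\min\{3\Phi_b\hat q_b/Q_b,\ 24\Phi_b\}\le48\Phi_*\log(1+\hat q_b/Q_b)\le48\Phi_*\log(Q_{b+2}/Q_b).$$

Both sums telescope, and $S_*/S_1$ and $Q_*/Q_1$ are at most $1+4T$. Thus $R_T(v)\le C\Lambda\,\mathbb E\Phi_*$.

The function $\Phi$ is increasing and jointly concave, and $\mathbb E\sum_b\hat q_b\le h^2\bar s$. Hence

$$\mathbb E\Phi_*\le\Phi(a+d+\bar s,\ d+h^2\bar s)\le C\Big(a+d+\sqrt{(a+h^2d)\bar s}+(\lambda\kappa h^2)^{1/3}\bar s^{\,2/3}\Big).$$

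The last step uses subadditivity of roots, together with $\kappa\le a$, $\lambda\kappa\le a$ and $h\le1$. The cross terms under the cube root are bounded by $((a+d)a\bar s)^{1/3}\le a+d+\sqrt{a\bar s}$.

Finally, $d<2D$, $a+h^2d\le2\Lambda A$ and $\lambda\kappa h^2=\Lambda B$. This proves Lemma 2 and completes the proof of Theorem 1. ∎

## 11 Proof of Theorem 2

We prove three lower bounds and take the largest. A lower bound for a random loss sequence implies the same bound for some deterministic one.

The first two constructions use environments $k\in[K]$ with

$$\mu^{(k)}(j)=\tfrac12-\Delta\,\mathbb I\{j=1\}-2\Delta\,\mathbb I\{j=k\ne1\},\qquad\Delta\le\tfrac18.$$

In environment $k$, arm $k$ is best by at least $\Delta$. Let $R$ be the largest regret over agents and environments. We compute KL divergences for the transcript of all seeds and observations. By Pinsker's inequality, two laws have divergence at least $1/2$ if the means of some $[0,1]$-valued statistic differ by at least $1/2$.

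### 11.1 The heterogeneity term

Assume $\lambda,h>0$, since otherwise $B=0$. Put $H=\lfloor\log_2T\rfloor+1$, and let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Each round lies in at most $H$ of the intervals $(\pi(t),t]$, because intervals of equal length are disjoint.

Give each agent an independent copy of the walk of Dekel et al. (2014):

$$W_{u,0}=0,\qquad W_{u,t}=W_{u,\pi(t)}+\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{h^2}{32H\log(32VT^2)}.$$

In environment $k$, let $\ell_{u,t}(j)=\mu^{(k)}(j)+\mathrm{clip}(W_{u,t})$, with clipping to $[-h/4,h/4]$. These losses lie in $[0,1]$, have heterogeneity at most $h$, and have gap at least $\Delta$ in every round. Each $W_{u,t}$ has variance at most $H\sigma^2$, so the probability of any clipping is at most $1/(16T)$.

Let $\mathbb P_k$ be the transcript law without clipping, with the algorithm extended arbitrarily to real observations. It is within $1/(16T)$ of the true law in total variation.

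Suppose $R\le\Delta T/8$. The expected fraction of rounds in which agent 1 plays arm 1 is at least $7/8$ in environment 1 and at most $1/8$ in the others. Hence $\mathrm{KL}(\mathbb P_1\|\mathbb P_k)\ge1/2$ for every $k\ne1$.

Let $N_u\ge1$ count the switches of agent $u$. Its true expectation is at most $R/\lambda$, so $R/\lambda\ge1$. Its expectation under $\mathbb P_1$ is therefore at most $R/\lambda+1/16\le2R/\lambda$.

Given the past, the observations of round $t$ are independent Gaussians of variance $\sigma^2$. The conditional means for agent $u$ under $\mathbb P_1$ and $\mathbb P_k$ differ by $2\Delta$ if exactly one of $k_{u,t}$ and $k_{u,\pi(t)}$ equals $k$, and agree otherwise. The first case requires a switch to or from $k$ in $(\pi(t),t]$. Each switch involves at most two arms and lies in at most $H$ such intervals. The chain rule gives

$$\frac{K-1}2\le\sum_{k\ne1}\mathrm{KL}(\mathbb P_1\|\mathbb P_k)\le\frac{2\Delta^2}{\sigma^2}\cdot2H\cdot\frac{2VR}\lambda.$$

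Thus $R\ge cB/(\Delta^2\log^3(VT))$, which proves (ii).

Under the hypothesis of (i) we have $B\le T$. Taking $\Delta=(B/T)^{1/3}/(8\log(VT))$ gives $R\ge cB^{1/3}T^{2/3}/\log(VT)$.

### 11.2 The square-root term

Put $m=\max\{1,\lfloor\lambda/2\rfloor\}$, so that $(1+\lambda)/5\le m\le1+\lambda$. Split time into $N\le2T/m$ intervals of length $m$, the last possibly shorter. In each interval, arm $j$ receives an independent Bernoulli$(\mu^{(k)}(j))$ loss, common to all agents and to all rounds of the interval. The heterogeneity is zero. Take $\Delta=\frac1{20}\sqrt{m(1+K/V)/T}$.

An agent's first arm in an interval is independent of that interval's losses. Leaving that arm within the interval saves at most $m-1\le\lambda/2$. So

$$R_T(u)\ge\Delta\,\mathbb E[\text{total length of intervals that }u\text{ starts on a suboptimal arm}]+\tfrac\lambda2\mathbb EN_u.$$

Suppose $R\le\Delta T/4$. Consider the fraction of rounds lying in intervals that agent 1 starts on arm 1. Its mean is at least $3/4$ in environment 1 and at most $1/4$ in the others. So every divergence from environment 1 is at least $1/2$.

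Let $O_k\le N$ count the intervals in which some agent plays $k$. If $m=1$, there are no switches inside intervals. Otherwise $\mathbb EN_u\le2R/\lambda\le N$. In both cases $\sum_k\mathbb E_1O_k\le2VN$, so some $k\ne1$ has

$$\mathbb E_1O_k\le N\min\{1,4V/K\}\le\frac{5N}{1+K/V}.$$

By the chain rule, its divergence is at most $16\Delta^2\,\mathbb E_1O_k\le0.4$, a contradiction. Hence

$$R>\Delta T/4\ge c\sqrt{(1+\lambda)(1+K/V)T}.$$

### 11.3 The network term

Take two agents at distance $D$ and put $m=\lceil D/2\rceil$. Every agent is at distance at least $m$ from one of the two. So one of them, say $v$, has at least $V/2$ agents at distance at least $m$.

Split time into intervals of length $m$, the last possibly shorter, and draw an independent fair bit $\beta_I$ for each interval $I$. During $I$, the distant agents have loss $h\beta_I$ on arm 1 and $h(1-\beta_I)$ on the other arms. All other losses are zero.

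No information about $\beta_I$ can affect the choices of $v$ during $I$. Its expected loss is therefore the average of those of arms 1 and 2. By Khintchine's inequality, its regret averaged over the loss sequences is at least

$$\frac h4\,\mathbb E\Big|\sum_I(2\beta_I-1)|I|\Big|\ge\frac h4\sqrt{\tfrac12\sum_I|I|^2}\ge\frac h8\sqrt{mT}\ge ch\sqrt{DT}.$$

Together, the three bounds prove (i). ∎
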